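# Right-censored expectile regression under insufficient follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaplan–Meier weighted expectile estimator of an accelerated failure time model has been studied on the premise that no failure occurs after the end of follow-up. We ask whether the expectile index can compensate when this premise fails. For errors with a log-concave distribution function, every fixed index gives inconsistent slopes. For a bounded design, some choice of index bounded away from one restores consistency if and only if the left tail of the errors is lighter than every exponential. In that case every index sequence tending to zero works. The best rate over all choices of index is $1/n$ for uniform errors, $1/\log n$ for Gumbel errors and $(\log n)^{-1/2}$ for normal errors. In Weibull and log-logistic models no index works, even one chosen with knowledge of the true parameter. We compute the leading bias and give a correction that is consistent in these models. Finally, for Gaussian or independent log-concave covariates and a strictly log-concave error distribution function, a fixed index shrinks every non-zero coefficient without changing its sign. The censored adaptive LASSO then still selects the right variables.

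**Keywords:** accelerated failure time, insufficient follow-up, extreme expectile, log-concavity, adaptive LASSO.

**MSC 2020:** 62N02, 62F12, 62G32, 62J07.

## 1 Introduction

A common way to fit an accelerated failure time (AFT) model is to apply a complete-data loss to the observed failures, weighted by the inverse of the Kaplan–Meier estimator of the censoring survival function. Stute (1993) studied this for least squares. Seipp et al. (2021) used the expectile loss of Newey and Powell (1987). Ciuperca (2024) developed a root-$n$ theory for the censored expectile estimator and combined it with the adaptive LASSO of Zou (2006). Ciuperca (2025) extended the method to massive data.

This theory rests on the weights having conditional mean one, which is true only for failure times below the maximal follow-up $B$. In many studies some subjects outlive $B$. This also happens in the simulations of Ciuperca (2024), where censoring is uniform on a bounded interval and the covariates are Gaussian. Nevertheless, variable selection works well there. The method also has a parameter that least squares lacks: a small expectile index concentrates the fit on early failures, which are observed. We therefore ask how much of the missing follow-up the index can compensate for, and why selection survives.

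Several earlier results bear on these questions. By Stute (1993), Kaplan–Meier integrals converge to integrals against the law truncated at $B$. With jointly normal variables, truncation multiplies the least squares slopes by a common factor between zero and one (Goldberger, 1981). Li and Duan (1989) obtained proportionality for general convex losses under a linearity condition on the design. That condition generally fails for independent non-Gaussian covariates, and it does not give the sign or size of the factor. Rank and Buckley–James methods estimate AFT slopes without complete follow-up (Tsiatis, 1990; Ritov, 1990), and Ding and Nan (2015) treat the intercept. Our question concerns the expectile method, not the identifiability of the model.

The idea of escaping selection bias by moving into an unaffected tail is known as identification at infinity. D'Haultfœuille et al. (2018) implement it with extremal quantile regression. The closest asymptotic theory is that of Chernozhukov (2005), which follows Smith (1994) and Knight (2001) and assumes complete data with linear conditional tail quantiles. It does not apply here, because truncation makes the linear model false and the weights may be unbounded. Moreover, the normal equations involve the truncated bulk of the sample however small the index is. This is why moving into the tail can fail.

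We make four contributions. First, we show that every fixed index is inconsistent, and we prove coordinatewise attenuation for independent log-concave designs. Second, we bound the error for every index sequence tending to zero, however fast, and we identify and remove the leading bias. Third, we prove a lower bound valid simultaneously for all indices. This gives the optimal rate and a necessary and sufficient condition for consistency. Fourth, we prove sign consistency of the censored adaptive LASSO with arbitrarily short follow-up.

Section 2 gives the setting and Section 3 the results. Section 4 applies them to standard error laws. All proofs are in Section 5.

## 2 Model and assumptions

Vectors are columns, $\|\cdot\|$ is the Euclidean norm and $x_\pm=\max(\pm x,0)$. The letter $c$ denotes a positive constant that does not depend on $n$ and may change from line to line. We write $x\asymp y$ when $x/c\le y\le cx$.

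For a fixed dimension $p$, the failure times satisfy
$$T_i^*\equiv\log T_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are not centered, so they contain the intercept. With censoring times $\mathcal C_i>0$, we observe $X_i$, $Y_i=\min(T_i,\mathcal C_i)$ and $\delta_i=\mathbb 1_{T_i\le \mathcal C_i}$. Put
$$Z=X^\top\beta^0,\qquad G_0(t)=\mathbb P[\mathcal C\ge t],\qquad B=\sup\{t:G_0(t)>0\},\qquad b=\log B .$$
Let $F$ be the distribution function of $\varepsilon$, and let $t_-<t_+$ be the possibly infinite endpoints of its support.

With $R(t)=\#\{i:Y_i\ge t\}$, the Kaplan–Meier estimator of $G_0$ and the weights are
$$\widehat G_n(t)=\prod_{s<t}\Big(1-\frac{\#\{i:Y_i=s,\ \delta_i=0\}}{R(s)}\Big),\qquad w_i=\frac{\delta_i}{\widehat G_n(Y_i)} .$$

The following assumptions hold throughout.

**(A1)** The triples $(X_i,\varepsilon_i,\mathcal C_i)$ are i.i.d., and their three components are independent.

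**(A2)** $X$ has a density on $\mathbb R^p$, $\mathbb E\|X\|^2<\infty$ and $\beta^0\ne0$.

**(A3)** $F$ is continuous, $\log F$ is concave and $\mathbb E|\varepsilon|<\infty$.

**(A4)** $B<\infty$ and $\mathbb P[0<F(b-Z)<1]>0$.

Assumption (A3) holds whenever $\varepsilon$ has a log-concave density. Assumption (A4) expresses insufficient follow-up: some subjects may fail either before or after $B$. The censoring law may have an atom at $B$, or $G_0$ may vanish there at any speed.

Our rates involve the functions
$$F_2(t)=\mathbb E(t-\varepsilon)_+,\qquad \mu(t)=\frac{F_2(t)}{F(t)}=\mathbb E[t-\varepsilon\mid\varepsilon\le t],\qquad \sigma(s)=\mu(F^{-1}(s)).$$
Thus $\sigma(s)$ measures the spread of the lowest fraction $s$ of the errors. Since $\mu(t)=\int_0^\infty F(t-y)/F(t)\,dy$, assumption (A3) makes $\mu$ and $\sigma$ non-decreasing. Let
$$\sigma_0=\lim_{s\downarrow0}\sigma(s).$$
If $t_-$ is finite, then $\sigma_0=0$. Otherwise the same formula shows that $1/\sigma_0$ is the limiting slope of $\log F$ at $-\infty$. Hence $\sigma_0=0$ exactly when $F(t)=o(e^{kt})$ as $t\to-\infty$ for every $k>0$.

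Some statements need further assumptions.

**(A5)** $\log F$ is strictly concave on $(t_-,t_+)$. The vector $X$ consists of independent blocks, each of which is a Gaussian vector or a single variable with a log-concave density.

**(A6)** $t_-=-\infty$, and $F(t+y\mu(t))/F(t)\to e^y$ as $t\to-\infty$ for every real $y$. Also $\mathbb Ee^{k\|X\|}<\infty$ for all $k$.

**(A7)** $G_0$ is continuous on $[0,B)$, and $G_0(t)\ge c(B-t)^\kappa$ there for some $\kappa\ge0$.

The tail condition in (A6) is the Gumbel domain of attraction condition for minima. It is automatic when $\sigma_0>0$.

## 3 Estimators and asymptotic behavior

For $\tau\in(0,1)$ let $\rho_\tau(x)=\tau x_+^2+(1-\tau)x_-^2$. The censored expectile estimator, fitted with an intercept, is
$$\big(\widetilde a_n(\tau),\widetilde\beta_n(\tau)\big)=\arg\min_{a,\beta}\sum_{i=1}^n w_i\,\rho_\tau(\log Y_i-a-X_i^\top\beta). \tag{2}$$
Let $(a(\tau),\beta(\tau))$ be the minimizer of $\mathbb E[\rho_\tau(T^*-a-X^\top\beta)\mid T\le B]$, and let $\mathcal A=\{j:\beta^0_j\ne0\}$. We begin with a fixed index.

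**Theorem 1.** *Let $\tau\in(0,1)$.*

*(i) $\widetilde\beta_n(\tau)\to\beta(\tau)$ almost surely, and $\beta(\tau)\ne\beta^0$.*

*(ii) Under (A5), $\beta_j(\tau)=0$ for $j\notin\mathcal A$, and*
$$0<\beta_j(\tau)/\beta_j^0<1\qquad\text{for every }j\in\mathcal A .$$

The convergence in (i) follows directly from Stute (1993). Part (ii) extends Goldberger's attenuation result to non-Gaussian errors, non-Gaussian designs and all expectiles. The factors may now differ between coordinates.

We next let the index tend to zero. Let $e_\tau$ be the $\tau$-expectile of $\varepsilon$. Under (A6), define $\theta\in\mathbb R^p$ by
$$\frac{\mathbb E[Xe^{-\theta^\top X}]}{\mathbb E[e^{-\theta^\top X}]}=\mathbb E[X\mid T\le B]. \tag{3}$$
Thus $\theta$ is the exponential tilt that reproduces the shift in the covariate mean caused by truncation. With $r_i$ the residuals of (2) at the index $\tau_n$, put
$$\widehat\sigma_n=\frac{\sum_iw_i(r_i)_-^2}{2\sum_iw_i(r_i)_-},\qquad 
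\widehat\theta_n=\arg\min_{v}\sum_{i=1}^n\exp\Big\{-v^\top\Big(X_i-\frac{\sum_kw_kX_k}{\sum_kw_k}\Big)\Big\}.$$

**Theorem 2.** *Let $\tau_n\to0$ be deterministic and let $s_n=\max\{F(e_{\tau_n}),1/n\}$.*

*(i) We have*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big[\|\widetilde\beta_n(\tau_n)-\beta^0\|>M\sigma(Ms_n)\big]=0 .$$

*(ii) Suppose (A6) holds and $ns_n\to\infty$. Then (3) has a unique solution, $\theta\ne0$, and*
$$\widetilde\beta_n(\tau_n)=\beta^0-\sigma(s_n)\big(\theta+o_{\mathbb P}(1)\big).$$

*(iii) Under the conditions of (ii), $\ \widetilde\beta_n(\tau_n)+\widehat\sigma_n\widehat\theta_n=\beta^0+o_{\mathbb P}(\sigma(s_n))$.*

Part (i) places no restriction on how fast $\tau_n$ decreases. Under (ii) the estimator converges to $\beta^0-\sigma_0\theta$, whereas the corrected estimator in (iii) is consistent for every value of $\sigma_0$.

The next theorem bounds the distance from $\beta^0$ to the whole path $\tau\mapsto\widetilde\beta_n(\tau)$. It therefore covers every rule for choosing the index, including rules that use $\beta^0$.

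**Theorem 3.** *Suppose $X$ is bounded, and let $\bar\tau\in(0,1)$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\Big[\inf_{0<\tau\le\bar\tau}\|\widetilde\beta_n(\tau)-\beta^0\|\ge c\,\sigma(1/n)\Big]>0 .$$
*If $t_+=\infty$, the same holds with the infimum over all $\tau\in(0,1)$.*

Theorems 2(i) and 3 together answer our first question.

**Corollary 1.** *Suppose $X$ is bounded. Consider possibly random indices $\widehat\tau_n$ in $(0,\bar\tau]$, or in $(0,1)$ if $t_+=\infty$.*

*(i) Some choice makes $\widetilde\beta_n(\widehat\tau_n)$ consistent if and only if $\sigma_0=0$. In that case every deterministic sequence $\tau_n\to0$ does.*

*(ii) Suppose $\sigma(2s)=O(\sigma(s))$ as $s\to0$. Every deterministic sequence with $F(e_{\tau_n})\le1/n$ gives an error $O_{\mathbb P}(\sigma(1/n))$, and no choice gives $o_{\mathbb P}(\sigma(1/n))$.*

**Remark 1.** The scale $\sigma(1/n)$ is that of extreme regression quantiles in a correctly specified model with complete data (Chernozhukov, 2005). There, a moderate index gives the rate $n^{-1/2}$. Theorem 3 shows that under insufficient follow-up no moderate or intermediate expectile index improves on the order of the most extreme ones.

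We turn to variable selection with a fixed index $\tau$. For $\gamma>0$, the censored adaptive LASSO expectile estimator $\widehat\beta_n$ is the slope part of the minimizer of
$$\sum_{i=1}^n w_i\,\rho_\tau(\log Y_i-a-X_i^\top\beta)+\lambda_n\sum_{j=1}^p\widehat\omega_{n,j}|\beta_j|,\qquad\widehat\omega_{n,j}=|\widetilde\beta_{n,j}(\tau)|^{-\gamma}. \tag{4}$$

**Theorem 4.** *Assume (A5) and (A7). Suppose $\lambda_n/n\to0$ and $\lambda_nn^{(1+\gamma)\nu-1}\to\infty$ for some $0<\nu<1/(2+\kappa)$. Then $\widehat\beta_n\to\beta(\tau)\neq\beta^0$ in probability, and*
$$\mathbb P\big[\operatorname{sgn}\widehat\beta_{n,j}=\operatorname{sgn}\beta^0_j\ \text{ for all } j\big]\to1 .$$

**Remark 2.** The intercept matters. Assume (A5), fit without an intercept, and suppose some irrelevant covariate has non-zero mean. If all irrelevant coefficients vanish in the limit, the normal equation for that covariate reduces to the missing equation for the intercept. This forces $a(\tau)=0$. For any other $\tau$, some irrelevant covariate has a non-zero limiting coefficient.

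## 4 Examples

### 4.1 Standard error laws

The following laws satisfy (A3), the strict concavity in (A5), and the condition of Corollary 1(ii). The last column is for a bounded design.

| Model | $\sigma(s)$ as $s\to0$ | Best rate over the index |
|---|---|---|
| Uniform errors | $\asymp s$ | $1/n$ |
| Gumbel errors, $F(t)=\exp(-e^{-t})$ | $\sim1/\log(1/s)$ | $1/\log n$ |
| Standard normal errors | $\sim(2\log(1/s))^{-1/2}$ | $(\log n)^{-1/2}$ |
| Weibull or log-logistic $T$ with shape $k$ | $\to1/k$ | inconsistent |

For uniform errors, $F(e_\tau)\sim\sqrt\tau$. Theorem 2(i) then gives an error $O_{\mathbb P}(\sqrt{\tau_n}+1/n)$, also for unbounded designs.

### 4.2 Gaussian covariates

Let $X\sim\mathcal N_p(m,\Sigma)$, and let $f_*$ and $F_*$ be the density and distribution function of $T^*$. The left side of (3) is $m-\Sigma\theta$. By Gaussian integration by parts, the right side is $m-\Sigma\beta^0f_*(b)/F_*(b)$. In a Weibull or log-logistic model with shape $k$, Theorem 2(ii) therefore gives
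$$\widetilde\beta_n(\tau_n)\ \xrightarrow{\ \mathbb P\ }\ \Big(1-\frac{f_*(b)}{kF_*(b)}\Big)\beta^0 .$$

### 4.3 The simulation design of Ciuperca (2024)

The main design there has Gaussian covariates, uniform or Gumbel errors, uniform censoring, $\gamma=2$, and $\lambda_n=n^{0.4}$ or $n^{1/2}$. Theorem 4 applies with $\kappa=1$ and $\nu=1/4$. For the fits with an intercept, selection is therefore consistent, although every non-zero coefficient is asymptotically too small in absolute value. The covariates have mean one, so Remark 2 applies to the fits without an intercept.

## 5 Proofs

### Preliminaries

For $t_-<t<t'$ and $y\in\mathbb R$,
$$F_2(t+y\mu(t))\le e^yF_2(t),\qquad F(t+y\mu(t))\le e^{1+y}F(t), \tag{5}$$
$$\mu(t)\log\frac{F(t')}{F(t)}\le t'-t\le\mu(t')\frac{F(t')}{F(t)} . \tag{6}$$
The first bound in (5) holds because $(\log F_2)'=1/\mu$ is non-increasing. The second, and the upper bound in (6), then follow from $(t'-t)F(t)\le F_2(t')$. For the lower bound in (6), let $k$ be the slope of the chord of $\log F$ over $[t,t']$. Concavity gives $F(t-y)\le F(t)e^{-ky}$ for $y>0$, so $k\mu(t)\le1$.

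Write $\mathbb P_B$ and $\mathbb E_B$ for conditioning on $T\le B$, and put $w_i^0=\delta_i/G_0(Y_i)$. For a function $\varphi$ of $(X,\varepsilon)$, define
$$Q\varphi=\mathbb E[\varphi\mathbb 1_{T\le B}],\qquad Q_n\varphi=\frac1n\sum_iw_i\varphi(X_i,\varepsilon_i),\qquad Q_n^0\varphi=\frac1n\sum_iw_i^0\varphi(X_i,\varepsilon_i).$$
Then $\mathbb EQ_n^0\varphi=Q\varphi$. Also $Q\varepsilon^2<\infty$, because the left tail of $\varepsilon$ is at most exponential and $\varepsilon\le b-Z$ on $\{T\le B\}$. For a parameter $(a,\beta)$, write
$$u=\beta-\beta^0,\qquad r=\varepsilon-a-X^\top u,\qquad D=1+|a|+\|u\|,\qquad X^\circ=(1,X^\top)^\top .$$
Note that $r/D=\alpha^\top W$, where $W=(\varepsilon,1,X^\top)^\top$ and $\alpha$ lies in a fixed compact set $\mathcal S$ not containing $0$.

**Lemma 1.**

*(a) $Q_n\varphi\to Q\varphi$ almost surely whenever $Q|\varphi|<\infty$.*

*(b) $\sup_{a,u}D^{-1}\|(Q_n-Q)[r_\pm X^\circ]\|\to0$ almost surely.*

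*(c) $\delta_i\le w_i\le\Gamma_nw_i^0$ for all $i$, where $\Gamma_n=O_{\mathbb P}(1)$.*

*(d) For $b'<b$, $w_i=(1+o_{\mathbb P}(1))w_i^0$ uniformly over those $i$ with $T_i^*\le b'$.*

**Proof.** The numbers $w_i/n$ are the jumps of the Kaplan–Meier estimator of the law of $T$. Part (a) is then the strong law of Stute (1993), for a continuous $T$ and censoring independent of $(X,T)$.

The functions $(\alpha^\top W)_\pm X^\circ$ are Lipschitz in $\alpha$ with a $Q$-integrable constant. So (b) follows from (a) on a finite net of $\mathcal S$.

For (c), $R(t)/n$ is the product of the two left-continuous Kaplan–Meier survival curves, so $R(t)/n\le\widehat G_n(t)\le1$. The linear lower bound for empirical distribution functions (Shorack and Wellner, 1986, Chapter 10) states that $\sup_{t:R(t)>0}n\mathbb P[Y\ge t]/R(t)=O_{\mathbb P}(1)$. Moreover, $\mathbb P[Y\ge t]\ge\mathbb P[T>B]G_0(t)$, and $\mathbb P[T>B]>0$. This proves (c).

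Part (d) is the uniform consistency of $\widehat G_n$ on $[0,e^{b'}]$. ∎

Below, "for large $n$" means on events whose probability tends to one. Since $\alpha^\top W\ne0$ almost surely for each $\alpha\in\mathcal S$, Lemma 1(b) gives $Q_n|r|\asymp D$ uniformly in $(a,u)$ for large $n$.

The normal equations of (2) are $(1-\tau)Q_n[r_-X^\circ]=\tau Q_n[r_+X^\circ]$. Equivalently,
$$Q_nr_-=\tau Q_n|r|,\qquad \frac{Q_n[r_-X]}{Q_nr_-}=\frac{Q_n[r_+X]}{Q_nr_+}=\frac{Q_n[|r|X]}{Q_n|r|}\equiv\bar x_n . \tag{7}$$
So the negative and positive residuals must give the covariates the same weighted mean. The next lemma shows that they fail to do so at $\beta^0$. Put $\bar z=\mathbb E_BZ$ and, when the denominators are positive,
$$z^-(a)=\frac{Q[Z(a-\varepsilon)_+]}{Q(a-\varepsilon)_+},\qquad z^+(a)=\frac{Q[Z(\varepsilon-a)_+]}{Q(\varepsilon-a)_+}.$$

**Lemma 2.** *We have $z^+(a)\le\bar z$ wherever $z^+$ is defined, and $z^-(a)>\bar z$ for every $a>t_-$. Moreover, $\mathbb E[Z\mid Z<b-t_-]>\bar z$.*

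**Proof.** Under $\mathbb P_B$, the law of $\varepsilon$ is proportional to $\mathbb P[Z\le b-t]\,dF(t)$. Its support is an interval with left endpoint $t_-$, because $F$ is strictly increasing on $(t_-,t_+)$. The function
$$\phi(t)=\mathbb E_B[Z\mid\varepsilon=t]=\mathbb E[Z\mid Z\le b-t]$$
is non-increasing. By (A2) and (A4), $\mathbb P[Z\le b-t]$ is continuous and non-constant on $(t_-,t_+)$, so $\phi(\varepsilon)$ is non-degenerate.

Two non-increasing, non-degenerate functions of one variable have positive covariance, while oppositely monotone functions have non-positive covariance. This gives the first two claims. The third says that $\lim_{t\downarrow t_-}\phi(t)>\mathbb E_B\phi(\varepsilon)$. ∎

### Proof of Theorem 1

*(i)* The convex functions $Q_n\rho_\tau(r)$ converge pointwise, almost surely, to the strongly convex function $Q\rho_\tau(r)$. Hence their minimizers converge. If $\beta(\tau)=\beta^0$, the population version of (7) gives $z^-(a(\tau))=z^+(a(\tau))$, contrary to Lemma 2.

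*(ii)* A linear change of variables within a Gaussian block makes its coordinates independent, with at most one of them entering $Z$. By equivariance, we may therefore assume that all the $X_j$ are independent and log-concave.

Put $\psi(x)=\tau x_+-(1-\tau)x_-$. The population normal equations are $\mathbb E_B[\psi(r)X^\circ]=0$. Under $\mathbb P_B$, the vector $X_{\mathcal A^c}$ is independent of $(X_{\mathcal A},\varepsilon)$. The solution of the submodel $\mathcal A$, completed by zeros, thus satisfies all the equations. Hence $\beta_{\mathcal A^c}(\tau)=0$.

For $k\in\mathcal A$, set $Z_k=\beta_k^0X_k$, with density $f_k$, and $d_k=1-\beta_k(\tau)/\beta^0_k$. Then $r=\varepsilon+\sum_kd_kZ_k-a(\tau)$, and we must show that $0<d_k<1$. Let $V=b-\sum_kZ_k$.

*Step 1: a coupling.* We use the theorem of Efron (1965): if $\xi_1,\dots,\xi_m$ are independent with log-concave densities, then $\mathbb E[\Phi(\xi_1,\dots,\xi_m)\mid\sum_k\xi_k=s]$ is non-decreasing in $s$ for every bounded, coordinatewise non-decreasing $\Phi$. By Strassen (1965), the conditional laws at two values of $s$ then admit a coordinatewise ordered coupling.

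Fix $j\in\mathcal A$. Under $\mathbb P_B[\,\cdot\mid Z_j=z]$, the vector $((Z_k)_{k\ne j},V)$ is distributed as independent variables with densities proportional to $f_k(x)e^{-\eta x}$ and $F(x)e^{-\eta x}$, conditioned to have sum $b-z$. These functions are log-concave, and integrable for small $\eta>0$. The exponential factors cancel in the conditioning.

For almost all $z<z'$ we can therefore couple the two conditional laws so that
$$\Delta_k\equiv Z_k-Z_k'\ge0\quad(k\ne j),\qquad V\ge V'.$$
Complete the coupling by $\varepsilon=F^{-1}(UF(V))$ and $\varepsilon'=F^{-1}(UF(V'))$, with $U$ an independent uniform variable. Then $\varepsilon'<\min(V',t_+)$ and
$$\log F(\varepsilon)-\log F(\varepsilon')=\log F(V)-\log F(V').$$
By monotonicity and concavity of $\log F$,
$$\Delta_0\equiv\varepsilon-\varepsilon'\ge0,\qquad\Delta_*\equiv V-V'-\Delta_0\ge0 .$$
If $\Delta_0=0$, then $F(V)=F(V')$. If $\Delta_*=0$, strict concavity gives $V=V'$. Since $z'-z=\sum_{k\ne j}\Delta_k+\Delta_0+\Delta_*$, where $k$ runs over $\mathcal A$, the two residuals satisfy
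$$r'-r=\sum_{k\ne j}(d_j-d_k)\Delta_k+(d_j-1)\Delta_0+d_j\Delta_* . \tag{8}$$

*Step 2: the extreme coefficients.* Suppose $\max_kd_k\ge1$ or $\min_kd_k\le0$. Let $J$ be the set of maximizers in the first case and of minimizers in the second, and take $j\in J$.

All terms in (8) have the same sign, so $z\mapsto\mathbb E_B[\psi(r)\mid Z_j=z]$ is monotone. By the normal equations it is uncorrelated with $Z_j$, so it is constant. As $\psi$ is strictly increasing, $r'=r$ almost surely, and every term in (8) vanishes. In both cases this gives $F(V)=F(V')$ and $Z_k=Z_k'$ for $k\notin J$.

Hence $\Xi=(F(V),(Z_k)_{k\notin J})$ is $\mathbb P_B$-independent of $Z_j$, for each $j\in J$. It follows that $\mathbb E_B[\sum_{j\in J}Z_j\mid\Xi]$ is constant. On the event $\{F(V)<1\}$, however, $\Xi$ determines $V$ and hence $\sum_{j\in J}Z_j$. This event has positive probability by (A4). So $\sum_{j\in J}Z_j$ has an atom, which contradicts (A2). ∎

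### Proof of Theorem 2

Let $(a,u)$ be the fitted value at $\tau_n$. Put $t_n=F^{-1}(s_n)$ and $\mu_n=\sigma(s_n)$, so that $t_n\to t_-$.

The expectile satisfies $(1-\tau)F_2(e_\tau)=\tau\mathbb E(\varepsilon-e_\tau)_+$, and $\mathbb E(\varepsilon-t)_+\asymp1+|t|$ for $t$ below the median. As $t_n\ge e_{\tau_n}$,
$$\tau_n(1+|t_n|)\le cF_2(t_n)=cs_n\mu_n, \tag{9}$$
and the two sides have the same order when $t_n=e_{\tau_n}$. The sequence $\mu_n$ is bounded, and either $\mu_n\to0$ or $|t_n|\to\infty$. Hence $\tau_n/s_n\to0$.

*(i)* We show that the fitted function $a+x^\top u$ is close to $t_n$ at two points a fixed distance apart in the direction of $u$.

*Step 1: two inequalities.* By (7) and Lemma 1(b), $\bar x_n$ is within $o(1)$ of the compact set
$$\mathcal K=\big\{Q[|\alpha^\top W|X]/Q|\alpha^\top W|:\alpha\in\mathcal S\big\}.$$
For $x\in\mathcal K$ and a unit vector $v$, we have $\mathbb P_B[v^\top(X-x)>0]>0$, because $\alpha^\top W\neq 0$ almost surely and $X$ has a density. Also $Z<b-t_-$ almost surely under $\mathbb P_B$. So there is a bounded set $H$ with $\mathbb P[X\in H]>0$ such that
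$$\inf_{y\in H}v^\top(y-x)>0,\qquad \sup_{y\in H}y^\top\beta^0<b-t_-.$$
The first inequality persists in a neighborhood of $(x,v)$.

By compactness, we obtain finitely many such sets $H_1,\dots,H_m$ and a constant $\eta>0$ with the following property. For large $n$, the function $\xi=v^\top(X-\bar x_n)$ with $v=u/\|u\|$ is at least $2\eta$ on some $H_k$. If $u=0$, take any unit vector $v$.

Put $\ell_j=a+\bar x_n^\top u+j\eta\|u\|$ for $j=0,1,2$. Then
$$r_-=(\ell_0+\|u\|\xi-\varepsilon)_+,\qquad D\asymp1+|\ell_1|+|\ell_2|,\qquad |\xi|\le c\|X^\circ\| .$$
By (7), $Q_nr_-\asymp\tau_nD$ and $Q_n[r_-\xi]=0$. The latter gives $\eta Q_n[r_-\mathbb 1_{\xi>\eta}]\le Q_n[r_-\xi_-]$. Since $r_-\le(\ell_1-\varepsilon)_+$ on $\{\xi\le\eta\}$ and $r_-\ge(\ell_2-\varepsilon)_+$ on $H_k$, we obtain
$$\tau_nD\le c\,Q_n\big[(\ell_1-\varepsilon)_+\|X^\circ\|\big], \tag{10}$$
$$Q_n\big[(\ell_2-\varepsilon)_+\mathbb 1_{X\in H_k}\big]\le c\,\tau_nD . \tag{11}$$

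*Step 2: a lower bound for $\ell_1$.* Consider the event $\{\ell_1<t_n-K\mu_n\}$.

Suppose $s_n=1/n$. Inequality (10) forces $\ell_1>\min_i\varepsilon_i$. By (5), the event has probability at most $e^{1-K}+o(1)$.

Suppose instead that $t_n=e_{\tau_n}$. On the event, $1+|t_n|\le cD$, because $t_n$ is bounded above. Then (10), the two-sided form of (9) and Lemma 1(c) give
$$F_2(t_n)\le c\,\Gamma_n\,Q_n^0\big[(t_n-K\mu_n-\varepsilon)_+\|X^\circ\|\big].$$
By (5), the last factor has expectation at most $ce^{-K}F_2(t_n)$, so Markov's inequality applies.

In both cases, the upper limit of the probability of the event tends to zero as $K\to\infty$.

*Step 3: an upper bound for $\ell_2$.* Let $t_n'=F^{-1}(Ks_n)$ and $\mu_n'=\sigma(Ks_n)$. By (6), $t_n'-t_n\le K\mu'_n$.

There is $b'<b$ such that, for large $n$, $X_i\in H_k$ and $\varepsilon_i\le t_n'$ imply $T_i^*\le b'$. The number of such $i$ with $\log\mathcal C_i\ge b'$ is binomial with mean at least $Kns_n/c\ge K/c$. Each of these observations has $w_i\ge1$. For large $K$, Chebyshev's inequality shows that all $m$ counts exceed $ns_n$ with probability at least $1-c/K$.

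Suppose this happens and $\ell_1\ge t_n-K\mu_n$. Then (11) gives
$$s_n(\ell_2-t_n')_+\le c\,\tau_n\big(1+|t_n|+K\mu_n'+(\ell_2-t_n')_+\big).$$
By (9) and $\tau_n/s_n\to0$, we get $(\ell_2-t'_n)_+\le c\mu'_n$ for large $n$. Since $\eta\|u\|=\ell_2-\ell_1$, it follows that
$$\|u\|+|a-t_n|\le cK\sigma(Ks_n). \tag{12}$$
Letting $K\to\infty$ proves (i).

*(ii)* Put $x_B=\mathbb E_BX$. The function $v\mapsto\mathbb Ee^{-v^\top(X-x_B)}$ is strictly convex. It is coercive, since every open half-space whose boundary contains $x_B$ has positive probability. Its minimizer is the unique solution of (3). Lemma 2 gives $\mathbb EZ>\bar z$, so $\theta\ne0$.

By (A6), (5) and dominated convergence,
$$F_2(t+y\mu(t))/F_2(t)\to e^y\qquad(t\to-\infty). \tag{13}$$
Thus $\mu(t+y\mu(t))/\mu(t)\to1$. Taking $y=1+\log K$ and using monotonicity gives $\sigma(Ks)/\sigma(s)\to1$. By (12), the variables $y_n=(a-t_n)/\mu_n$ and $v_n=u/\mu_n$ are tight.

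We claim that, in probability and uniformly on compact sets,
$$\Psi_n(y,v)\equiv\frac{Q_n\big[(t_n+\mu_n(y+v^\top X)-\varepsilon)_+X^\circ\big]}{F_2(t_n)}\ \to\ \mathbb E\big[e^{y+v^\top X}X^\circ\big]. \tag{14}$$

Fix $(y,v)$ and split the sum at $\|X\|=L$. By Lemma 1(c) and (5), the part with $\|X\|>L$ is bounded by $\Gamma_n$ times a variable of mean at most $\mathbb E[e^{y+v^\top X}\|X^\circ\|\mathbb 1_{\|X\|>L}]$. This mean tends to zero as $L\to\infty$.

The other part involves only observations with $T_i^*\le t_n+c$, and $t_n\to-\infty$. By Lemma 1(d), we may replace their weights by $w_i^0$, which are bounded for these observations. The resulting average has variance $O(1/(ns_n))$ by (5). Its mean tends to $\mathbb E[e^{y+v^\top X}X^\circ\mathbb 1_{\|X\|\le L}]$ by (13). This proves pointwise convergence.

On $\{|y|+\|v\|\le k\}$, the Lipschitz constant of $\Psi_n$ is at most
$$s_n^{-1}\Gamma_n\,Q_n^0\big[\|X^\circ\|^2\mathbb 1_{\varepsilon\le t_n+k\mu_n\|X^\circ\|}\big],$$
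which is $O_{\mathbb P}(1)$ by (5). This proves (14).

Let $M(v)=\mathbb E[Xe^{v^\top X}]/\mathbb E[e^{v^\top X}]$. By (7) and (14), $\bar x_n=M(v_n)+o_{\mathbb P}(1)$. On the other hand, $a\to-\infty$ and $u=O_{\mathbb P}(1)$, so the last ratio in (7) tends to $x_B$ by Lemma 1(b). Since $M$ is continuous, $v_n$ is tight and $-\theta$ is the only solution of $M(v)=x_B$, we conclude that $v_n\to-\theta$.

*(iii)* We have $\mathbb E(t-\varepsilon)_+^2=2\int_{-\infty}^tF_2$. By (5) and (13), the ratio $\mathbb E(t_n+y\mu_n-\varepsilon)_+^2/(2\mu_nF_2(t_n))$ is at most $e^y$ and tends to $e^y$. The proof of (14) therefore also gives
$$\frac{Q_nr_-^2}{2\mu_nF_2(t_n)}=\mathbb E\big[e^{y+v^\top X}\big]\Big|_{(y,v)=(y_n,v_n)}+o_{\mathbb P}(1).$$
Dividing by the first coordinate of (14) yields $\widehat\sigma_n/\mu_n\to1$.

The convex criterion defining $\widehat\theta_n$, divided by $n$, converges pointwise to $\mathbb Ee^{-v^\top(X-x_B)}$. Hence $\widehat\theta_n\to\theta$, and (iii) follows from (ii). ∎

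### Proof of Theorem 3

Let $\|X\|\le L$ and $h=\zeta\sigma(1/n)$, where the small constant $\zeta>0$ is chosen last. Note that $h\le\zeta\sigma(1/2)$. Suppose that the fit at some admissible $\tau$ has $\|u\|\le h/L$, so that $|r-(\varepsilon-a)|\le h$. We derive a contradiction on an event that does not depend on $\tau$ and has probability bounded away from zero.

Write $\bar z_n=\bar x_n^\top\beta^0$. Fix any $a_0>t_-$ and any $a_1$ with $\mathbb P_B[\varepsilon>a_1]>0$. The denominator of $z^-$ has order $1+|a|$ on $[a_0,\infty)$, and so does that of $z^+$ on $(-\infty,a_1]$. By (7) and Lemma 1(b), uniformly on these ranges,
$$\bar z_n=z^-(a)+O(h)+o(1)\quad(a\ge a_0),\qquad \bar z_n=z^+(a)+O(h)+o(1)\quad(a\le a_1). \tag{15}$$

*Step 1: the intercept is low.* We first find $a_1$ as above such that $a\le a_1$ for small $\zeta$ and large $n$.

Suppose $\tau\le\bar\tau$. Then $Q_nr_+=(1-\tau)Q_n|r|\ge c_0$ for some $c_0>0$. Choose $a_1$ with $0<Q(\varepsilon-a_1)_+<c_0/2$. If $a>a_1$, then $Q_nr_+\le Q_n(\varepsilon-a_1)_++h<c_0$, which is impossible.

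Suppose instead that $t_+=\infty$. Choose $z_0<\bar z$ with $\mathbb P[Z<z_0]>0$, and set $a_1=b-z_0$. Then $a_1>t_-$ and $\mathbb P_B[\varepsilon>a_1]>0$. If $a>a_1$, every observed failure with a positive residual has $Z_i\le b-\varepsilon_i<z_0+h$. Hence $\bar z_n\le z_0+h$. This contradicts the first relation in (15), because $z^->\bar z$.

The second relation in (15) and Lemma 2 now give
$$\bar z_n\le\bar z+O(h)+o(1). \tag{16}$$
The continuous function $z^--\bar z$ has a positive minimum on $[a_0,a_1]$. So, for any fixed $a_0>t_-$, relations (15) and (16) force $a<a_0$ when $\zeta$ is small and $n$ is large.

*Step 2: reduction to variables independent of the errors.* By Lemma 2, there are $\bar z<z_1<z_2<b-t_-$ with $\mathbb E[(Z-z_1)\mathbb 1_{Z\le z_2}]>0$. By (7) and (16),
$$\sum_iw_i(Z_i-z_1)(r_i)_-\le0 . \tag{17}$$
Let $g(y)=\mathbb P[\log\mathcal C>y]$, with $g(-\infty)=1$. For $t_0\in(t_-,b-z_2)$ and $\eta\in(0,1)$, define
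$$U_i=(1-\eta)(Z_i-z_1)_+\mathbb 1_{Z_i\le z_2}\frac{\mathbb 1_{\log\mathcal C_i>Z_i+t_0}}{g(Z_i+t_-)}-(1+\eta)(z_1-Z_i)_+\frac{\mathbb 1_{\log\mathcal C_i>Z_i+t_-}}{g(Z_i+t_0)},$$
with $U_i=0$ when $Z_i>z_2$. These variables are i.i.d., bounded and independent of the errors.

Since $g$ is right-continuous, $\mathbb EU_i\to\mathbb E[(Z-z_1)\mathbb 1_{Z\le z_2}]$ as $t_0\downarrow t_-$ and $\eta\downarrow0$. Fix $t_0$ and $\eta$ so that $\mathbb EU_i=2c_1>0$, and let $|U_i|\le c_2$. By Lemma 1(d), for large $n$,
$$w_i(Z_i-z_1)\ge U_i\qquad\text{whenever }\varepsilon_i<t_0 .$$
Apply Step 1 with $a_0\in(t_-,t_0)$, and take $\zeta$ so small that $a_0+h\le t_0$. Every negative residual then has $\varepsilon_i<t\equiv a+h\le t_0$. Hence (17) implies
$$\sum_iU_i(r_i)_-\le0 . \tag{18}$$

*Step 3: an event on which (18) fails.* Relabel the observations so that $\varepsilon_1<\dots<\varepsilon_n$. The $U_i$ remain i.i.d. and independent of the errors. A random walk with positive drift stays non-negative forever with positive probability. Therefore
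$$\Omega_1=\{U_1+\dots+U_k\ge c_1k\ \text{ for all }k\le n\}$$
has probability at least some $\pi_0>0$, for every $n$.

By Rényi's representation of uniform order statistics, the variables $E_j=j\log(F(\varepsilon_{j+1})/F(\varepsilon_j))$, $j<n$, are independent standard exponentials. By the strong law of large numbers, there is $c_3>0$, independent of $n$, such that with probability at least $9/10$,
$$E_1+\dots+E_{k-1}\ge c_3k\qquad\text{for all }2\le k\le n.$$
Let $\Omega_2$ be the event that this holds and $F(\varepsilon_1)\ge1/n$. The last condition has probability tending to $1/e$. By independence, $\mathbb P[\Omega_1\cap\Omega_2]\ge\pi_0/4$ eventually.

Work on $\Omega_1\cap\Omega_2$ and let $N=\#\{i:\varepsilon_i<t\}$. By (7), some residual is negative, so $N\ge1$. If $N=1$, the sum in (18) equals $U_1(r_1)_->0$.

If $N\ge2$, the lower bound in (6) gives
$$\sum_{i\le N}(t-\varepsilon_i)\ge\sum_{j<N}j(\varepsilon_{j+1}-\varepsilon_j)\ge\sigma(1/n)\sum_{j<N}E_j\ge c_3N\sigma(1/n).$$
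For $i\le N$ we have $|(r_i)_--(t-\varepsilon_i)|\le2h$, and $t-\varepsilon_i$ is positive and decreasing in $i$. Summation by parts on $\Omega_1$ yields
$$\sum_iU_i(r_i)_-\ge c_1\sum_{i\le N}(t-\varepsilon_i)-2c_2hN\ge N\sigma(1/n)(c_1c_3-2c_2\zeta).$$
This is positive for small $\zeta$, contradicting (18). The theorem follows with $c=\zeta/L$. ∎

### Proof of Theorem 4

*Step 1: the score.* Let $\varphi=\psi(r)X^\circ$, evaluated at $\vartheta=(a(\tau),\beta(\tau))$. Then $Q\varphi=0$. By (A3) and (A5), $\varphi$ has moments of all orders under $Q$, and $T^*$ has a bounded density. We show that
$$Q_n\varphi=O_{\mathbb P}(n^{-\nu}). \tag{19}$$
Let $h_n=n^{-1/(2+\kappa)}$ and $B_n=B-h_n$. By (A7), $1/(nG_0(B_n))=O(h_n^2)$.

We have $\mathbb P[B_n<T\le B]=O(h_n)$. By Hölder's inequality and Lemma 1(c), the region $T>B_n$ contributes $O_{\mathbb P}(h_n^{1-\epsilon})$ to both $Q_n\varphi$ and $Q\varphi$, for every $\epsilon>0$.

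For the region $T\le B_n$, use the martingale representation of the Kaplan–Meier estimator (Fleming and Harrington, 1991, Chapter 3). The right-continuous version of $\widehat G_n/G_0-1$, stopped at $\max_iY_i$, is a martingale with predictable variation
$$\int\frac{\widehat G_n^2}{G_0^2}\,\frac{\mathbb 1_{R>0}}{R}\,d\Lambda_{\mathcal C},\qquad\Lambda_{\mathcal C}=-\log G_0 .$$
The Kaplan–Meier survival curve of $T$ stays bounded away from zero for large $n$, by Lemma 1(a). Hence $\widehat G_n\le cR/n$. Since $\mathbb ER\le nG_0$, the variation at $B_n$ is $O_{\mathbb P}(1/(nG_0(B_n)))$. Also $\mathbb P[\max_iY_i\ge B_n]\to1$. Lenglart's inequality gives
$$\sup_{t\le B_n}|\widehat G_n(t)/G_0(t)-1|=O_{\mathbb P}(h_n).$$
Replacing $w_i$ by $w_i^0$ on this region therefore costs $O_{\mathbb P}(h_n)$. The resulting i.i.d. average has variance $O(1/(nG_0(B_n)))=O(h_n^2)$. This proves (19).

*Step 2: selection.* The matrix $Q_n[X^\circ X^{\circ\top}]$ has a positive definite limit. For large $n$, the function $L_n=Q_n\rho_\tau(r)$ is thus strongly convex with a Lipschitz gradient, with constants independent of $n$. By (19), $\widetilde\beta_n(\tau)-\beta(\tau)=O_{\mathbb P}(n^{-\nu})$. Theorem 1(ii) then gives
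$$\widehat\omega_{n,j}=O_{\mathbb P}(1)\quad(j\in\mathcal A),\qquad 1/\widehat\omega_{n,j}=O_{\mathbb P}(n^{-\gamma\nu})\quad(j\notin\mathcal A).$$

Let $\check\vartheta_n$ minimize (4) subject to $\beta_{\mathcal A^c}=0$. By strong convexity, $\check\vartheta_n-\vartheta=O_{\mathbb P}(n^{-\nu}+\lambda_n/n)$, and the same bound holds for $\nabla L_n(\check\vartheta_n)$. For $j\notin\mathcal A$,
$$\frac{n\,|\partial_{\beta_j}L_n(\check\vartheta_n)|}{\lambda_n\widehat\omega_{n,j}}=O_{\mathbb P}\Big(\frac{n^{1-(1+\gamma)\nu}}{\lambda_n}+n^{-\gamma\nu}\Big)=o_{\mathbb P}(1).$$
With probability tending to one, $\check\vartheta_n$ therefore satisfies the subgradient conditions of the unrestricted problem (4), and is its unique solution. Its coordinates in $\mathcal A$ converge to those of $\beta(\tau)$, which have the signs of $\beta^0$ by Theorem 1(ii). ∎

## References

- Chernozhukov, V. (2005). Extremal quantile regression. *Ann. Statist.* 33, 806–839.
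- Ciuperca, G. (2024). Right-censored models by the expectile method. arXiv:2402.03203.
- Ciuperca, G. (2025). Right-censored models on massive data. arXiv:2502.00178.
- D'Haultfœuille, X., Maurel, A., Zhang, Y. (2018). Extremal quantile regressions for selection models and the black–white wage gap. *J. Econometrics* 203, 129–142.
- Ding, Y., Nan, B. (2015). Estimating mean survival time: when is it possible? *Scand. J. Statist.* 42, 397–413.
- Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 272–279.
- Fleming, T. R., Harrington, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley.
- Goldberger, A. S. (1981). Linear regression after selection. *J. Econometrics* 15, 357–366.
- Knight, K. (2001). Limiting distributions of linear programming estimators. *Extremes* 4, 87–103.
- Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.
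- Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.
- Ritov, Y. (1990). Estimation in a linear regression model with censored data. *Ann. Statist.* 18, 303–328.
- Seipp, A., Uslar, V., Weyhe, D., Timmer, A., Otto-Sobotka, F. (2021). Weighted expectile regression for right-censored data. *Stat. Med.* 40, 5501–5520.
- Shorack, G. R., Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.
- Smith, R. L. (1994). Nonregular regression. *Biometrika* 81, 173–183.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.
- Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* 45, 89–103.
- Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* 18, 354–372.
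- Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.
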